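# Sharp Localization Laws for Seeded PageRank on Random Graphs with Skewed Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seeded PageRank vector is positive on the whole component of its seed, yet a few entries carry nearly all of its mass. We determine how many are needed, leading constant included, on a uniformly random undirected graph with prescribed degrees. The reset probability is fixed. The degree distribution must converge at a polynomial rate to a non-constant, supercritical law and satisfy a moment condition; power laws of every exponent $\gamma>2$ are allowed. We identify an exponent $q\in(0,1)$ and put $\kappa=q/(1-q)$. For a seed of degree $d_s$ that is not in a component of bounded size, the $m$th largest entry decays like $m^{-1/q}$ for $d_s\ll m\ll n$. A 1-norm error $\varepsilon\to0$ takes asymptotically a constant times $d_s\varepsilon^{-\kappa}$ entries, until $\varepsilon$ reaches the order $(d_s/n)^{1/\kappa}$. There the vector de-localizes, and its rescaled entries follow a mixture of $q$-stable laws. The constant is a function of the seed's neighborhood when $d_s$ is fixed, and is deterministic when $d_s\to\infty$.

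## 1 Introduction

Start a random walk at a node $s$ of an $n$-node graph, and stop it with probability $1-\alpha$ before each step. The distribution $\mathbf x$ of the node where it stops is the *seeded*, or personalized, PageRank vector. If $\mathbf P$ is the column-stochastic transition matrix, then
$$(\mathbf I-\alpha\mathbf P)\mathbf x=(1-\alpha)\mathbf e_s .$$
Applications usually keep only the largest entries. Sort them as $x_{(1)}\ge x_{(2)}\ge\cdots$. The fewest non-zeros in any approximation with 1-norm error at most $\varepsilon$ is
$$N(\varepsilon)=\min\Big\{m:\sum_{j>m}x_{(j)}\le\varepsilon\Big\}.$$
We call $N$ the *localization curve*, and we say that $\mathbf x$ is localized at accuracy $\varepsilon$ if $N(\varepsilon)=o(n)$.

Gleich, Kloster and Nassar [12] asked how the degree sequence controls this curve. They proved an upper bound, and they measured the curve on random graphs with prescribed degrees. The measurements hardly varied between samples, and they lay far below the bound. This suggests that the degrees determine a limiting curve that the bound does not capture.

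We find that curve. In simplified form, Theorem 6 says that on a uniformly random graph with admissible degrees (Definition 1), for fixed $\alpha$,
$$N(\varepsilon)=\big(\kappa^\kappa A^{1+\kappa}+o(1)\big)\,d_s\,\varepsilon^{-\kappa}\qquad\text{whenever}\quad (d_s/n)^{1/\kappa}\ll\varepsilon\ll1 .$$
Here $o(1)$ is meant in probability, and $a\ll b$ means $a/b\to0$. The exponent $\kappa$ depends only on $\alpha$ and the limiting degree law. The amplitude $A$ is explicit, and it is positive unless the seed's component has bounded size.

### 1.1 Differences from the earlier bound

For undirected graphs whose $k$th largest degree is at most $\max\{dk^{-p},\delta\}$, with $p<1$ and $\delta\ge2$, the bound in [12] has order $d^{1/p}\varepsilon^{-(\delta-1)/(1-\alpha)}$. A power-law degree distribution has $d\asymp n^p$, and then, as [12] points out, the bound says nothing.

That bound holds for every graph in its class, while our theorem holds for almost every graph with the given degrees. In exchange, we obtain an asymptotic equality and we cover power laws. Our class contains the degree sequence with $p=1/2$ used in the experiments of [12]. Those experiments seed at the node of maximum degree. For such a seed our limit is deterministic, which accounts for the agreement between samples.

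### 1.2 Summary of results

First, the sorted entries obey a Zipf law at all ranks $d_s\ll m\ll n$. Its exponent comes from the leading eigenvalue of a one-dimensional operator (Section 4).

Second, we describe the bulk of the vector. For a seed of bounded degree, a typical non-zero entry has order $n^{-1/q}$, polynomially below the average $1/n$. After rescaling, it is distributed as the product of a factor from the seed, a factor from the target, and an independent stable variable.

Third, we locate the accuracy at which localization ends, and we find the shape of the curve there.

For a seed of bounded degree, the bulk entries are carried by paths of length about $\log n$. When $\gamma<3$, balls of that radius are very far from trees. We therefore study one path at a time, planting it in the random graph and measuring what changes.

## 2 Related work

The closest work is [12] and its conference version [20]. Andersen, Chung and Lang [2] obtain sparse approximations on all graphs, in a weaker degree-normalized norm. Weare and Webber [23, Lemma 3.2] bound the 1-norm tail polynomially when all out-degrees are bounded. Vial and Subramanian [22, Claim 1] note that, for a random seed in the directed configuration model, a ball of bounded expected size gives any fixed accuracy. These are upper bounds, and they do not identify the exponent for a given degree law. Hua [14] studies PageRank on a family of regular graphs through the covering tree.

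Bahmani, Chowdhury and Goel [4] assume a power law for the largest seeded entries, and they support it with Twitter data. Their exponent is below 1, whereas the exponent $1/q$ in our model is above 1. The proved "power-law hypothesis" results [8, 11, 13] concern reset distributions spread over the graph, for which an entry is determined by a bounded neighborhood. The same locality holds for diagonal resolvent entries [7]. On graphs with strong expansion, PageRank with a spread-out reset is close to a mixture of the reset and degree distributions [3].

Our limit law resembles that of first passage percolation on random graphs [6], where short paths form a Poisson process whose intensity involves two martingale limits. Stable laws mixed over a martingale limit go back to Durrett and Liggett [9]. In our problem the weight of a path is not a product of independent edge weights, since it depends on the rest of the graph. Growth rates of fractional moments of tree Green functions appear in Aizenman and Warzel [1]. Berestycki, Lubetzky, Peres and Sly [5] use loop erasure to study mixing on random graphs.

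We borrow several classical tools: switchings [19], the formula for loop-erased walk [16], the spine argument [18], and Steutel's size-bias characterization of infinite divisibility [21]. Lemma 5 is a renewal theorem of Kesten's type [15], which we prove directly by the method of Erdős, Feller and Pollard [10].

## 3 Our class of degree sequences

Fix $\alpha\in(0,1)$. For each $n$ we are given a graphical sequence $d_1,\dots,d_n\ge1$ with sum $\ell$, and $G$ is a uniformly random simple graph with these degrees. For a positive integer variable $D$ of finite mean, let $D^*$ be its size-biased version, so that $\mathbb P(D^*=j)=j\,\mathbb P(D=j)/\mathbb ED$.

**Definition 1 (Admissible degrees).** The sequences are *admissible* if there are a non-constant $D$, a number $\theta_0\in[0,1)$ and constants $c,C>0$ such that

1. $\sum_j\big|n^{-1}\#\{v:d_v=j\}-\mathbb P(D=j)\big|\le Cn^{-c}$;
2. $\sum_vd_v^{2-\theta_0}\le Cn$;
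3. $\mathbb E\big[(D^*-1)(\alpha/D^*)^{\theta_0}\big]>1$.

With $\theta_0=0$, condition 2 asks for a bounded second moment, and condition 3 is the giant component criterion $\mathbb E[D(D-2)]>0$.

**Power laws.** Suppose that $\mathbb P(D\ge j)\asymp j^{1-\gamma}$ with $2<\gamma\le3$, and that the empirical tails are $O(j^{1-\gamma})$. Then condition 2 holds for every $\theta_0>3-\gamma$. The expectation in condition 3 tends to infinity as $\theta_0\downarrow3-\gamma$, so both conditions can be met for every $\alpha$.

In particular, for every $0<p<1$ and fixed $\delta\ge2$, the rank-skewed sequences $\max\{\lfloor dk^{-p}\rfloor,\delta\}$ with $d=\lceil n^p\rceil$ are admissible after a parity correction. They have $\gamma=1+1/p$.

## 4 The exponent and the amplitude

This section defines the quantities in the main theorem. Its four statements concern only an infinite random tree, and their proofs are in the appendix.

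Consider a tree with root $o$ in which every other node has an independent degree distributed as $D^*$. The root degree is either fixed or distributed as $D$. For $u\ne o$, let $g_u$ be the probability that the stopped walk from $u$ visits the parent of $u$. Then
$$g_u=\Big(d_u/\alpha-\sum_{u'\text{ child of }u}g_{u'}\Big)^{-1}\le\alpha .$$
Let $g,g_1,g_2,\dots$ be independent with this law. Define a measure $\nu$ on $[2/\alpha,\infty)$, possibly of infinite mass, by
$$\int f\,d\nu=\mathbb E\big[(D^*-1)\,f(D^*/\alpha-g_1-\dots-g_{D^*-2})\big].$$

**Continued fractions.** For $r,r'\in[0,\alpha]$ and $a_1,\dots,a_j\ge2/\alpha$, put $r_0=r$ and
$$r_i=\frac1{a_i-r_{i-1}},\qquad K(r;a_1,\dots,a_j;r')=\frac{1-r_jr'}{r_1\cdots r_j}.$$
Each map $r_{i-1}\mapsto r_i$ sends $[0,\alpha]$ into itself and contracts by $\alpha^2$.

For $r=r'=0$ we write $K(a_1,\dots,a_j)$. This is the determinant of the tridiagonal matrix with diagonal $(a_i)$ and off-diagonal entries $-1$. In this case we allow the first and last entries to be as small as $1/\alpha$. For general $r,r'$ and $j\ge1$, one subtracts $r$ from the first diagonal entry and $r'$ from the last. Expanding along row $i$ gives the following fact.

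> **(K)** As a function of $a_i$ alone, $K$ is a positive multiple of $a_i-r_{i-1}-r''$ for some $r''\in[0,\alpha]$. This factor lies between $(1-\alpha^2)a_i$ and $a_i$. In particular, $\log K$ is Lipschitz in $r$ and $r'$, uniformly in $j$ and $(a_i)$.

Define an operator on $C[0,\alpha]$ by
$$\mathcal L_\theta f(r)=\int(a-r)^{-\theta}f\Big(\frac1{a-r}\Big)\,\nu(da).$$

**Lemma 2 (The exponent).** *For $\theta\in[\theta_0,1]$ the limit $\lambda(\theta)=\lim_j\big(\int K(a_1,\dots,a_j)^{-\theta}d\nu^{\otimes j}\big)^{1/j}$ exists. There is a unique $q\in(\theta_0,1)$ with $\lambda(q)=1$. There is a finite measure $\mu$ on $[0,\alpha]$ with $\mu\mathcal L_q=\mu$ such that $h(r)=\int(1-rr')^{-q}\mu(dr')$ satisfies*
$$\mathcal L_qh=h,\qquad\int\log(1/r)\,h(r)\,\mu(dr)=1 .$$

Put $\kappa=q/(1-q)$. For a power law with $\gamma<3$, the inequality $q>\theta_0$ gives $\kappa>(3-\gamma)/(\gamma-2)$. The next bounds show that $\kappa$ has order $1/(1-\alpha)$ as $\alpha\to1$, like the exponent in [12], at least when $D\ge3$ has finite variance.

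**Proposition 3.** *If $\mathbb ED^2<\infty$, then $\kappa\le\frac{\log\mathbb E[D^*-1]}{\log(1/\alpha)}$. If $D\ge\delta\ge3$, then $1+\kappa\ge\frac{(\delta-2)\log(\delta-1)}{\delta\log(1/\alpha)}$.*

**The amplitude.** Consider a descending path $o=v_0,\dots,v_{R+1}$. For $i\le R$ let $a_i=d_{v_i}/\alpha-\sum_ug_u$, summing over the children $u\neq v_{i+1}$ of $v_i$. Put
$$\omega=\frac1{K(a_0,\dots,a_R)},\qquad r=\frac{K(a_0,\dots,a_{R-1})}{K(a_0,\dots,a_R)},\qquad W_R=\sum_{\text{paths}}\omega^qh(r).\tag{1}$$

**Lemma 4.** *For either choice of root degree, there are $\eta>0$ and a function $W\ge0$ of the tree such that $d_o^qW_R\to d_o^qW$ weakly in $L^{1+\eta}$. Almost surely, $W>0$ exactly when the tree is infinite.*

Let $T'$ be the tree with root degree distributed as $D$, and write $c_\alpha=(1-\alpha)/\alpha$. Set
$$\bar w=\mathbb E[d_o^qW(T')],\qquad V=d_o^qW(T')/\bar w .$$
We treat two kinds of seed. If $d_s$ is constant, let $T$ be an independent tree with root degree $d_s$. If $d_s\to\infty$, we call $s$ a *hub*. The amplitude is
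$$A=\frac{c_\alpha^q\,\bar w}{q\,\mathbb ED}\times\begin{cases}d_s^{\,q-1}\,W(T)&\text{if $d_s$ is constant,}\\ (1/\alpha-\mathbb Eg)^{-q}\,h(0)&\text{if $s$ is a hub.}\end{cases}$$

**Counting paths by weight.** Fix $\theta_1\in(\theta_0,q)$ and put $\Psi(y)=\min(y,y^{\theta_1})$. Call a locally Lipschitz function $\psi$ on $(0,\infty)$ *nice* if $|\psi(y)|+|y\psi'(y)|\le C\Psi(y)$. Both $\Psi$ and $ye^{-zy}$, for $z>0$, are nice. Let
$$\Sigma^j_\psi(y;r,r')=\int\psi\Big(\frac y{K(r;a_1,\dots,a_j;r')}\Big)\,d\nu^{\otimes j}.$$

**Lemma 5.** *For all $y>0$ we have $\sum_{j\ge0}\Sigma_\Psi^j(y;r,r')\le Cy^q$ and $\Sigma_\Psi^j(y;r,r')\le Cy\alpha^j$. For nice $\psi$, uniformly in $r$ and $r'$,*
$$\lim_{y\to\infty}y^{-q}\sum_{j\ge0}\Sigma^j_\psi(y;r,r')=h(r)h(r')\int_0^\infty\psi(u)\,u^{-q-1}du .$$

## 5 Localization in seeded PageRank

The seed is a deterministic node, which may depend on $n$. When $d_s$ is constant, its neighborhoods converge in law to those of the root of $T$ (Section 5.1). We then couple the graphs with $T$ so that the balls of each fixed radius eventually agree.

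Let $S$ be an independent positive $q$-stable variable, normalized by
$$\mathbb Ee^{-zS}=\exp\Big(-\int_0^\infty(1-e^{-zy})\,qy^{-q-1}dy\Big).$$

**Theorem 6.** *Fix $\alpha\in(0,1)$. Let $G$ be a uniformly random simple graph with admissible degrees, and let $d_s$ be constant or tend to infinity. The following limits hold in probability.*

*(a) If $d_s\ll m\ll n$, then $d_s(m/d_s)^{1/q}\,x_{(m)}\to A^{1/q}$.*

*(b) If $(d_s/n)^{1/\kappa}\ll\varepsilon\ll1$, then $N(\varepsilon)/(d_s\varepsilon^{-\kappa})\to\kappa^\kappa A^{1+\kappa}$.*

*(c) The empirical distribution of the $n$ numbers $d_s(n/d_s)^{1/q}x_v$ converges weakly to the conditional law of $(AV)^{1/q}S$ given $A$.*

*(d) Let $\varepsilon=\zeta(d_s/n)^{1/\kappa}$ with $\zeta>0$ fixed, and let $Q$ be the quantile function of $V^{1/q}S$. On the event $A>0$ we have $N(\varepsilon)/n\to1-u$, where $u\in(0,1)$ is the unique solution of $A^{1/q}\int_0^uQ=\zeta$.*

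Parts (b) and (d), with the monotonicity of $N$, give a threshold.

**Corollary 7.** *In the setting of Theorem 6, on the event $A>0$, we have $N(\varepsilon)/n\to0$ in probability if and only if $\varepsilon\gg(d_s/n)^{1/\kappa}$.*

The proof also shows that only $(A+o(1))\,d_s^{1-q}n^q$ entries exceed $1/n$, the threshold commonly used for estimating single entries [17]. This is the case $t=n$ of (10) below.

From now on, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

### 5.1 Using the degree sequence

Condition 2 and Hölder's inequality give the following volume bounds.

> **(V)** For each $c_1>0$ there is $c>0$ such that $\sum_{v\in B}d_v^{2-\theta_1}\le Cn^{1-c}$ whenever $|B|=O(n^{1-c_1})$. Hence $d_{\max}^{2-\theta_1}\le Cn^{1-c}$, and every ball of fixed radius has at most $Cn^{1-c}$ nodes. Also $\sum_{d_v>\Lambda}d_v^{2-\theta_1}\le Cn\Lambda^{-c}$ for all $\Lambda\ge1$.

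Give node $v$ a set of $d_v$ labeled half-edges. We view $G$ as a uniform pairing of the half-edges, conditioned to be simple, and write $\bar e$ for the partner of $e$.

Let $E$ be a set of disjoint pairs of half-edges. To *plant* $E$, replace $e\bar e$ and $f\bar f$ by $ef$ and $\bar e\bar f$ for each $ef\in E$, and call the result $G^E$. We say that $E$ *fits* $G$ if no two half-edges of $E$ are partners in $G$ and $G^E$ is simple.

**Lemma 8.** *There is $c>0$ such that, uniformly over $|E|\le n^c$ and functions $F\ge0$,*
$$\mathbb E\big[\mathbf 1\{E\subset G\}F(G)\big]=(1+O(n^{-c}))\,\ell^{-|E|}\,\mathbb E\big[\mathbf 1\{E\text{ fits }G\}F(G^E)\big].$$

*Proof.* Fix a simple pairing $G'\supset E$, and count the simple $G$ for which $E$ fits and $G^E=G'$. Such a $G$ is specified by one oriented edge $(\bar e,\bar f)$ of $G'$ for each $ef\in E$. So there are at most $\ell^{|E|}$.

Conversely, choose these edges one at a time. Any edge will do if it avoids the nodes of $E$, the nodes of earlier choices, and the neighbors of the nodes of $e$ and $f$. These are at most $4|E|+2d_{\max}$ nodes, so by (V) they exclude $O(n^{1-c})$ choices. The count is therefore $(1-O(n^{-c}))\ell^{|E|}$ after decreasing $c$. Multiply by $F(G')$ and sum over $G'$. ∎

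**Exploration.** Consider a procedure that starts from boundedly many distinct nodes and reveals the partners of at most $n^c$ half-edges. By Lemma 8, each outcome has probability at most $1+O(n^{-c})$ times its probability when partners are drawn independently and uniformly. For small $c$, independent draws land on new nodes, with degrees that can be coupled to independent copies of $D^*$, except with probability $O(n^{-c})$. So the procedure can be coupled with the same procedure on independent trees, with failure probability $O(n^{-c})$.

In particular, a seed of constant degree and two uniform nodes have independent trees as their local limits. Using the two uniform nodes for a second moment, the empirical distribution of neighborhoods converges in probability to the law of $T'$.

### 5.2 Paths and their weights

In a subgraph $H$ we keep the original degrees, and a walk that tries a deleted edge is lost. Let $\Gamma_H(u,v)$ be the sum of $\prod_{i=0}^k(\alpha/d_{u_i})$ over all walks $u=u_0,\dots,u_k=v$ in $H$. This is symmetric in $u$ and $v$. The expected number of visits to $v$ from $u$ is $d_v\Gamma_H(u,v)/\alpha$, so
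$$x_v=c_\alpha d_v\Gamma_G(s,v).$$

Group the walks by their chronological loop erasure $\pi=(v_0,\dots,v_k)$. This gives
$$\Gamma_H(u,v)=\sum_\pi w_H(\pi),\qquad w_H(\pi)=\frac{\prod_i\alpha/d_{v_i}}{\det(I-\Pi)},\tag{2}$$
where $\Pi_{ij}$ is the probability that the walk from $v_i$ next visits $\pi$ at $v_j$. Indeed, the loops erased at $v_i$ contribute the expected number of visits to $v_i$ by a walk from $v_i$ that avoids $v_0,\dots,v_{i-1}$. By Cramer's rule these factors telescope.

Put $L=\lceil2\log n/(q\log(1/\alpha))\rceil$. Paths longer than $L$ carry total PageRank mass at most $\alpha^L\le n^{-2/q}$.

**Sites and routes.** A *site* $\sigma$ at $v$ is either a single half-edge at $v$ or a *corner*, which is an ordered pair of distinct half-edges at $v$. Let $G-\sigma$ be $G$ without the edges that contain these half-edges. For the walk from $v$ in $G-\sigma$, let $\rho_G(\sigma)$ be the probability of returning to $v$. Let $\operatorname{cyc}_G(\sigma)$ be the probability of visiting the other end of a deleted edge.

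Put $a_G(\sigma)=d_v(1-\rho_G(\sigma))/\alpha$. Since $\rho_G(\sigma)\le\alpha^2(d_v-|\sigma|)/d_v$, we have $a_G(\sigma)\ge|\sigma|/\alpha$ and $a_G(\sigma)\asymp d_v$.

A *route* of length $k$, with $1\le k\le L$, is a sequence of sites $\pi=(\sigma_0,\dots,\sigma_k)$ at nodes $v_0,\dots,v_k$. Its end sites are single half-edges and the others are corners. When the $v_i$ are distinct, we identify $\pi$ with the $k$ pairs that join the exit of each site to the entry of the next. These pairs need not be edges of $G$. The self-avoiding paths of $G$ of length $1$ to $L$ are the routes with distinct nodes and $\pi\subset G$.

For every route define
$$K_G(\pi)=K\big(a_G(\sigma_0),\dots,a_G(\sigma_k)\big)=\det(I-\hat\Pi)\prod_id_{v_i}/\alpha,\tag{3}$$
where $\hat\Pi$ is tridiagonal with $\hat\Pi_{ii}=\rho_G(\sigma_i)$ and $\hat\Pi_{i,i\pm1}=\alpha/d_{v_i}$. For a path in a tree, $w=1/K$ exactly.

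**Tame graphs.** Let $\nu_G=\ell^{-1}\sum_{\text{corners}}\delta_{a_G(\sigma)}$. Let $\beta$ be the probability measure on corners that is proportional to $d_v^{-\theta_1}$; its normalizing constant has order $n$. Define
$$\Delta(G)=\sup_f\Big|\int f\,d\nu_G-\int f\,d\nu\Big|+\sum_\sigma\beta(\sigma)\operatorname{cyc}_G(\sigma),$$
with the supremum over $f$ satisfying $|f(a)|+|af'(a)|\le a^{-\theta_1}$. Put $\Delta_0=(\log n)^{-5}$. Call $G$ *tame* if $\Delta(G)\le\Delta_0$, and *nearly tame* if $\Delta(G)\le2\Delta_0$.

Let $\operatorname{hit}(v,u)$ be the probability that the walk from $v$ in $G$ visits $u$, with $\operatorname{hit}(v,v)=1$. By the symmetry of $\Gamma_G$, we have $\sum_vd_v\operatorname{hit}(v,u)\le d_u/(1-\alpha)$. Hence, for every $G$ and $u$,
$$\sum_v\sum_{\sigma\text{ at }v}\beta(\sigma)\operatorname{hit}(v,u)\le Cd_{\max}^{2-\theta_1}/n\le Cn^{-c}.\tag{4}$$

**Lemma 9.** *We have $\mathbb E\Delta(G)\le Cn^{-c}$. Planting $O(\log n)$ edges that fit changes $\Delta$ by $O(n^{-c})$.*

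The proof is in Appendix A.4.

On a nearly tame graph we can replace $\nu$ by $\nu_G$. Write $\Sigma^{j,G}_\psi$ for the resulting integral. For nice $\psi$ and $j\le L$,
$$|\Sigma_\psi^{j,G}-\Sigma_\psi^j|\le CL\Delta_0\,\Sigma_\Psi^j=o(1)\,\Sigma_\Psi^j.\tag{5}$$
To see this, replace the factors one at a time. By (K), the integrand as a function of one variable is $f(a)=\psi(b/(a-r-r''))$ for some $b>0$. It satisfies $|f|+|af'|\le Ca^{-\theta_1}\Psi(b)$, while $\int\Psi(b/(a-r-r''))\,\nu(da)\ge c\Psi(b)$. So each replacement costs at most $C\Delta_0$ times the current integral of $\Psi$. The case $\psi=\Psi$ shows that this integral stays below $(1+C\Delta_0)^L\Sigma^j_\Psi$, and (5) follows.

### 5.3 Deriving the upper bound

We now compare the weight of a planted route with $1/K_G(\pi)$. Let $U_i$ consist of $v_i$ and the nodes to which the half-edges of $\sigma_i$ lead in $G$, and let $U=\bigcup_iU_i$. We also allow an extra set $E$ of at most four pairs. Let $U_E$ be the set of nodes that carry its half-edges or their partners in $G$.

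Set $\epsilon_i=1$ if $v_i$ lies in $U_E$ or in some $U_j$ with $j\ne i$. Otherwise let $\epsilon_i$ be the probability that the walk from $v_i$ in $G-\sigma_i$ visits $(U\cup U_E)\setminus\{v_i\}$.

**Lemma 10.** *Obtain $H$ from $G$ by planting $E$ together with some edges of $\pi$, assumed to fit, and then deleting $E$. Then $|\log(K_H(\pi)/K_G(\pi))|\le C\sum_i\epsilon_i$. If $\pi$ has distinct nodes and all its edges are planted, then also $|\log(w_H(\pi)K_G(\pi))|\le C\sum_i\epsilon_i$.*

*Proof.* Suppose $\epsilon_i<1$. A walk that leaves $v_i$ by a half-edge outside $\sigma_i$ behaves identically in $H$ and in $G-\sigma_i$ until its next visit to $U\cup U_E$. So row $i$ of $\Pi$ for $H$, and row $i$ of $\hat\Pi$ for $H$, are within $2\epsilon_i$ in the 1-norm of row $i$ of $\hat\Pi$ for $G$. When $\epsilon_i=1$ this bound is trivial.

All these matrices are non-negative with row sums at most $\alpha$. On that convex set, the partial derivatives of $-\log\det(I-\Pi)$ are entries of $(I-\Pi)^{-1}$, which lie in $[0,1/(1-\alpha)]$. Now use (2) and (3). ∎

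**Lemma 11.** *Fix a nearly tame $G$, the set $E$, the length $k$, both end sites, and $y>0$. Draw the corners with probability proportional to $\Psi(y/K_G(\pi))$. Then each corner, given the others, has law at most $C\beta$. For every fixed $C_1$, the mean of $\exp(C_1\sum_i\epsilon_i)$ is bounded by a constant.*

*Proof.* By (K), the conditional weight of a corner at $v$ lies between $c\Psi(b)/d_v$ and $C\Psi(b)d_v^{-\theta_1}$, where $b$ depends only on the other sites. The lower bounds sum to at least $cn\Psi(b)$. This proves the first claim.

Put $\delta_0=(\log n)^{-3}$. Say that an interior index $i$ *points at* $j\ne i$ if $\operatorname{hit}(v_i,u)>\delta_0$ for some $u\in U_j$. Call $i$ *bad* if it points at some index, if $\operatorname{hit}(v_i,u)>\delta_0$ for some $u\in U_E$, or if $\operatorname{cyc}_G(\sigma_i)>\delta_0$. The other interior indices have $\epsilon_i\le CL\delta_0$. So $\sum_i\epsilon_i\le B+3$ for large $n$, where $B$ is the number of bad indices.

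Keep one pointer from each index that has any. A graph of out-degree at most one is 3-colorable. Hence there is a set $I$ of at least $B/3$ indices, each of which is bad for a reason that involves no other index of $I$.

Fix $I$ and condition on the sites outside it. Each $\sigma_i$ with $i\in I$ must then lie in a fixed set of corners. By (4) and Markov's inequality, this set has $\beta$-measure at most $C(\Delta_0+Ln^{-c})/\delta_0\le C(\log n)^{-2}$. The first claim now gives
$$\mathbb Ee^{C_1B}\le\sum_I\big(Ce^{3C_1}(\log n)^{-2}\big)^{|I|}\le\big(1+Ce^{3C_1}(\log n)^{-2}\big)^L=1+o(1).\qquad∎$$

**Proposition 12.** *For $u\ne v$, $y>0$ and $|E|\le4$,*
$$\mathbb E\big[\mathbf 1\{G\text{ tame},\,E\subset G\}\min(1,y\Gamma_{G-E}(u,v))\big]\le C\ell^{-|E|}\,\frac{y^q(d_ud_v)^{1-q}}n.\tag{6}$$
*Consequently,*
$$\mathbb E\Big[\mathbf 1\{G\text{ tame},\,E\subset G\}\sum_v\min(1,yd_v\Gamma_{G-E}(u,v))\Big]\le C\ell^{-|E|}\,y^qd_u^{1-q}.\tag{7}$$

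*Proof.* For $y\ge n^{1/q}$, (6) follows from Lemma 8. For smaller $y$, the paths longer than $L$ add at most $Cy\alpha^L\le Cy^q/n$ to the minimum. The remaining paths add at most $\sum_\pi\Psi(yw_{G-E}(\pi))$.

Apply Lemma 8 to each $E\cup\pi$. If the planted graph is tame, then $G$ is nearly tame by Lemma 9. By Lemmas 10 and 11, the expectation is at most $C\ell^{-|E|}$ times the supremum, over nearly tame $G$, of
$$\sum_\pi\ell^{-k}\,\Psi\Big(\frac y{K_G(\pi)}\Big)=\frac1\ell\sum_{\text{end sites}}\ \sum_{j<L}\Sigma_\Psi^{j,G}\Big(\frac y{aa'};\frac1a,\frac1{a'}\Big).$$
Here $a\asymp d_u$ and $a'\asymp d_v$ are the values of the end sites. There are $d_ud_v$ pairs of end sites, and each contributes at most $C(y/(d_ud_v))^q$ by (5) and Lemma 5. This proves (6).

Summing over $v$ gives (7). The term $v=u$ is at most $\min(1,Cy)\le Cy^q$. ∎

### 5.4 Adding one path

Let $d_s\ll m\le n$, and put
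$$\tau=(m/d_s)^{1/q},\qquad t=d_s\tau,\qquad y_v=tx_v .$$
Thus $\tau\to\infty$ and $m=d_s^{1-q}t^q$. Let $t_*\ge t$ be the value of $t$ for $m=n$. By (V), $t_*\ge d_sn^{2c_0}$ for some $c_0>0$ and all large $n$.

Fix a bounded Lipschitz function $\phi$ with $\phi(0)=0$, and let $Z=m^{-1}\sum_v\phi(y_v)$. By (7), $Z$ is tight, and so is $y_v$ for a uniform node $v$. Pass to a subsequence along which
$$(\text{neighborhood of }s,\ \text{neighborhood of }v,\ y_v,\ Z)\Rightarrow(T,T',Y,Z_\infty).$$
For a hub, omit the first coordinate throughout. The empirical distribution of neighborhoods has a deterministic limit, so $T'$ is independent of $(T,Z_\infty)$.

Let $\Phi(G,v)=\chi\cdot F(Z)$. Here $\chi$ is a $[0,1]$-valued function of the isomorphism types of the balls of some fixed radius $R_0$ around $s$ and $v$, and $F$ is $[0,1]$-valued and Lipschitz. For $z>0$ put $\psi(y)=ye^{-zy}$ and $c_z=\int_0^\infty qy^{-q}e^{-zy}dy$.

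**Proposition 13.** *Along the subsequence,*
$$I_n:=\frac1m\,\mathbb E\Big[\mathbf 1\{G\text{ tame}\}\sum_vy_ve^{-zy_v}\Phi(G,v)\Big]\longrightarrow c_z\,\mathbb E\big[AVe^{-zY}\chi(T,T')F(Z_\infty)\big].$$

The idea is to expand the factor $y_v$ into paths. Planting the middle of one path adds its weight to $y_v$ and changes almost nothing else.

*Proof.* Fix an integer $R>R_0$ and a large $\Lambda$. Put $R_s=R$ if $d_s$ is constant, and $R_s=0$ for a hub. We let $n$, $\Lambda$ and $R$ tend to infinity in that order, and call a quantity *small* if it vanishes in this limit. The constants $C$ do not depend on $\Lambda$ or $R$.

For a route $\pi$ from $s$ to $v$, let $\partial\pi$ consist of its first $R_s$ and last $R$ edges. Call $\pi$ *proper* if $k>R_s+R$ and its first $R_s+1$ and last $R+1$ nodes are distinct and have degree at most $\Lambda$. A hub seed is exempt from the degree bound. We will compare $I_n$ with
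$$J_n=\frac1m\,\mathbb E\Big[\mathbf 1\{G\text{ tame}\}\sum_ve^{-zy_v}\Phi(G,v)\sum_{\pi\text{ proper},\ \partial\pi\subset G}\ell^{-(k-R_s-R)}\,\psi\Big(\frac{c_\alpha td_v}{K_G(\pi)}\Big)\Big].$$

**Step 1: the limit of $J_n$.** The first $R_s+1$ sites of $\pi$ define $\omega$ and $r$ as in (1). The last $R+1$ sites, read from $v$, define $\omega'$ and $r'$. If $a_1,\dots,a_j$ are the values of the remaining corners, then
$$K_G(\pi)=K(r;a_1,\dots,a_j;r')/(\omega\omega').$$
Summing over these corners gives $\ell^{-1}\sum_j\Sigma_\psi^{j,G}(c_\alpha td_v\omega\omega';r,r')$, with $j<L-R_s-R$. For fixed $R$ and $\Lambda$, the argument has order $\tau$. By (5) and Lemma 5, the sum is
$$\big(c_z/q+o(1)\big)\,\ell^{-1}(c_\alpha td_v)^q\,\omega^qh(r)\,\omega'^qh(r').$$

Let $W_{R,\Lambda}(v)$ be the sum of $\omega'^qh(r')$ over all self-avoiding end segments at $v$ that obey the degree bound, and define $W_{R_s,\Lambda}(s)$ likewise. By (V), the segments at $s$ and $v$ can meet for only $o(n)$ nodes $v$. Hence, with $v$ uniform,
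$$J_n=\frac{c_zc_\alpha^q}{q\,\mathbb ED}\,\mathbb E\big[d_s^{\,q-1}W_{R_s,\Lambda}(s)\ d_v^qW_{R,\Lambda}(v)\ e^{-zy_v}\Phi(G,v)\big]+o(1).$$

The function $d_v^qW_{R,\Lambda}(v)$ is bounded and continuous under local convergence. On a tree, $W_{R,\Lambda}$ increases to $W_R$ as $\Lambda\to\infty$. For a hub, the exploration coupling applied to one and two walks from $s$ shows that $\rho_G(\sigma_0)\to\alpha\mathbb Eg$ in $L^2$. So the bounded variable $d_s^{\,q-1}W_{0,\Lambda}(s)$ tends to $(1/\alpha-\mathbb Eg)^{-q}h(0)$.

After letting $n$ and $\Lambda$ tend to infinity, condition the bounded factor $e^{-zY}\chi F(Z_\infty)$ on $(T,T')$. The weak convergence in Lemma 4 passes to products over independent trees. Therefore $J_n$ differs from the claimed limit by a small quantity. It remains to show that $I_n-J_n$ is small.

**Step 2: a common measure.** On pairs $(G,\pi)$, where $\pi$ is a route from $s$ to any node $v$, define
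$$\mathbb Q(G,\pi)=m^{-1}\,\mathbb P(G)\,\mathbf 1\{G\text{ nearly tame}\}\,\ell^{-k}\,\Psi_\pi,\qquad\Psi_\pi=\Psi\big(td_v/K_G(\pi)\big).$$
By (K) and (5), for each $G$ the routes of length $k$ have mass at most $\mathbb P(G)\,b_k$, where $b_k=C\tau^{-q}\Sigma_\Psi^{k-1}(\tau;0,0)$. Lemma 5 gives $\sum_kb_k\le C$. For fixed $k$ we have $b_k=O(\tau^{\theta_1-q})\to0$.

Given all other sites, each site has law at most $C$ times a *base law*. This is $\beta$ for corners, uniform on the half-edges at $s$ for $\sigma_0$, and uniform on all half-edges for $\sigma_k$. For corners this is Lemma 11, and for end sites it follows from (K). Consequently:

> **(Q)** On routes of length $k$, the $\mathbb Q$-marginal of $G$ and any one or two sites is at most $Cb_k$ times the law under which they are independent and the sites have their base laws.

In $I_n$, expand the first factor $y_v$ by (2). The term $v=s$ and the paths longer than $L$ contribute $o(1)$. Apply Lemma 8 to $\pi$ in $I_n$, and to $\partial\pi$ in $J_n$. With $y(\pi)=c_\alpha td_v\,w_{G^\pi}(\pi)$, put
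$$X=\frac{y(\pi)\,e^{-zy_v(G^\pi)}\,\Phi(G^\pi,v)}{\Psi_\pi},\qquad X'=\frac{\psi\big(c_\alpha td_v/K_{G^{\partial\pi}}(\pi)\big)\,e^{-zy_v(G^{\partial\pi})}\,\Phi(G^{\partial\pi},v)}{\Psi_\pi}.$$
We set $X=0$ unless $\pi$ has distinct nodes, fits, and gives a tame graph. We set $X'=0$ unless $\pi$ is proper, $\partial\pi$ fits, and $G^{\partial\pi}$ is tame.

Since $y_v(G^\pi)\ge y(\pi)$, Lemma 10 bounds $X$ and $X'$ by $C\exp(C\sum_i\epsilon_i)$, with $E=\emptyset$. By Lemma 11, their norms in $L^2(\mathbb Q)$ are at most $C$. Thus
$$I_n=\int X\,d\mathbb Q+o(1),\qquad J_n=\int X'\,d\mathbb Q+o(1).$$
By the Cauchy–Schwarz inequality, it suffices to show that $X-X'$ is uniformly small outside a set of small mass.

**Step 3: typical routes.** Let $G_0$ be $G$ without all edges that contain a half-edge of $\pi$, and write $\Gamma_0=\Gamma_{G_0}$. Put
$$\xi_i=n^{-c_0}+\sum_{p\ge\max(i,R_s)}p\,\alpha^p .$$
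For a constant $C_0$ chosen below, call $(G,\pi)$ *typical* if the following hold.

- **(T1)** We have $\Delta(G)\le\Delta_0/2$, the route is proper, and its nodes are at mutual distance greater than $3R$ in $G$.
- **(T2)** For $u\in U_i$ and $u'\in U_j\setminus\{s,u\}$, we have $t_*d_{u'}\Gamma_0(u,u')\le R(1+i+k-j)^{C_0}$.
- **(T3)** For $u\in U_i$, we have $\sum_{u'}\min\big(1,\tau\xi_id_{u'}\Gamma_0(u,u')\big)\le R(1+i)^{C_0}\,d_s^{1-q}(\tau\xi_i)^q$.

By (Q), (V), Lemma 9 and $b_k\to0$, condition (T1) fails on a set of mass at most $o(1)+CR\Lambda^{-c}$.

For (T2), restrict to tame graphs and take $G,\sigma_i,\sigma_j$ independent as in (Q). Let $M\ge1$. By (V) and Lemma 8, all nodes of $(U_i\cup U_j)\setminus\{s\}$ have degree at most $M^{q/4}$, except with probability $CM^{-c}$.

Fix the two sites, and split according to the set $E$ of edges of $G$ at their half-edges. This set determines $U_i$ and $U_j$. We have $\Gamma_0\le\Gamma_{G-E}$ and $\sum_E\ell^{-|E|}\le C$. Apply (6) with $y=t_*d_{u'}/M$. Since $t_*^q=nd_s^{\,q-1}$, the factor that multiplies $\ell^{-|E|}$ is
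$$CM^{-q}\,d_{u'}(d_u/d_s)^{1-q}\le CM^{-q/2}.$$
So the left side of (T2) exceeds $M$ with probability at most $CM^{-c}$. In the same way, (7) shows that the left side of (T3) exceeds $Md_s^{1-q}(\tau\xi_i)^q$ with probability at most $CM^{-c}$.

Take $C_0=3/c$. Summing over $i$, $j$ and $k$, we find that (T2) or (T3) fails on a set of tame pairs of mass at most $CR^{-c}$. The atypical pairs therefore have small mass.

**Step 4: comparing the two graphs.** Fix a typical pair. By (T1), the sets $U_i$ are disjoint and non-adjacent. Hence $\pi$ and $\partial\pi$ fit, and both planted graphs are tame by Lemma 9.

By (T2), a walk in $G_0$ from $u\in U$ visits a given $u'\in U\setminus\{s,u\}$ with probability at most $(\log n)^C/t_*$. By the symmetry of $\Gamma_0$, a walk from $u\ne s$ visits $s$ with probability at most $d_s(\log n)^C/t_*$. So $\sum_i\epsilon_i=o(1)$, and Lemma 10 gives
$$y(\pi)=(1+o(1))\,c_\alpha td_v/K_{G^{\partial\pi}}(\pi).\tag{8}$$

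Let $H$ be either $G^\pi$ or $G^{\partial\pi}$. Call an edge of $H$ *altered* if it is absent from the other graph, and give the nodes of $U_i$ the *index* $i$. Every edge of $H$ outside $G_0$ joins nodes of $U$ whose indices differ by at most one. The ends of an altered edge have indices in $[R_s,k-R]$. With (T1), this shows that $\chi$ takes the same value in both graphs.

Let $x^H_u$ be the probability that the walk from $s$ in $H$ crosses an altered edge and stops at $u$. All other trajectories contribute equally to the two PageRank vectors.

A *jump* is a passage through $G_0$, between consecutive visits to $U$, that ends neither where it began nor at $s$. From any node, the probability of ever jumping is at most $(\log n)^C/t_*$. Without jumps, the index rises by at most one per step. Moreover, the walk cannot reach $U\setminus\{s\}$ without jumping unless it leaves $s$ through $\sigma_0$. So the probability of making $p$ steps from $s$ that cross an altered edge and complete no jump is at most
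$$f_p=\mathbf 1\{p\ge R_s\}\,p\,\alpha^p/d_s .$$

*The effect on $Z$.* For $u\in U_i$, the expected number of visits to $u$ after an altered edge has been crossed is at most $\sum_{p\ge i}f_p+(\log n)^C/t_*\le\xi_i/d_s$. Decomposing at the last visit to $U$ gives
$$t\,x^H_{u'}\le c_\alpha\sum_i\sum_{u\in U_i}\tau\xi_i\,d_{u'}\Gamma_0(u,u').$$
By (T3),
$$\frac1m\sum_{u'}\min(1,tx^H_{u'})\le CR\,d_s^{-q}\sum_{i\le L}(1+i)^{C_0}\xi_i^q .$$
For constant $d_s$ this is small because $R_s=R$. For a hub it is small because $d_s\to\infty$. Hence $Z(G^\pi)-Z(G^{\partial\pi})$ is small.

*The effect on $y_v$.* First consider trajectories from $s$ to $v$ without jumps. In $G^{\partial\pi}$ there are none, because no edge joins $U_{R_s}$ to $U_{R_s+1}$. In $G^\pi$, such a trajectory moves along $\pi$, makes excursions off $U$ that return to their starting node, or falls back to $s$. Its loop erasure is therefore $\pi$. Conversely, every trajectory with loop erasure $\pi$ crosses an altered edge.

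It follows that $tx^H_v$ equals $y(\pi)$ in $G^\pi$, and $0$ in $G^{\partial\pi}$, up to an error of at most $t\mathcal E$. Here $\mathcal E$ is the probability of crossing an altered edge, jumping at least once, and stopping at $v$.

Two or more jumps have probability at most $(\log n)^C/t_*^2$. Suppose there is exactly one jump, from $U_i$ to $U_j$, with $p$ steps before it and $p'$ steps after it. Then $i\le p$ and $k-j\le p'$. Either an altered edge is crossed before the jump, or $p'\ge R$. By (T2) and $t\le t_*$,
$$t\mathcal E\le o(1)+CR\sum_{p,p'\ge0}(1+p+p')^{C_0+2}\,\alpha^{p'}\big(f_p+\alpha^p\,\mathbf 1\{p'\ge R\}\big),$$
which is small for both kinds of seed. Thus
$$y_v(G^\pi)-y_v(G^{\partial\pi})-y(\pi)\quad\text{is small.}\tag{9}$$

Combine (8), (9) and the stability of $\chi$ and $Z$. Since $\psi$ is nice, $X-X'$ is uniformly small on typical pairs. ∎

### 5.5 Proof of Theorem 6

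We will show that every subsequential limit $Z_\infty$ is one and the same function of $T$, or a constant for a hub. Under our coupling, this gives convergence of $Z$ in probability.

**The localized range.** Let $m\ll n$. Then $Y=0$ by (7). Take $\phi=\psi$, let $\chi$ depend only on the seed, and let $F$ have compact support. The variable $V$ has mean one and is independent of $(T,Z_\infty)$. So Proposition 13 reads
$$\mathbb E\big[(Z_\infty-c_zA)\,\chi(T)F(Z_\infty)\big]=0 .$$
As $\chi$ and $F$ are arbitrary, $Z_\infty=c_zA$.

This holds for every $z>0$. By the continuity theorem for Laplace transforms, $m^{-1}\sum_vy_v\delta_{y_v}$ converges vaguely on $[0,\infty)$, in probability, to $Aqy^{-q}dy$. By (7), on tame graphs the expected number of $v$ with $y_v>M$ is at most $CmM^{-q}$. Hence, for every $y>0$,
$$\frac1m\#\{v:y_v>y\}\to Ay^{-q},\qquad\frac1m\sum_{v:\,y_v\le y}y_v\to\kappa Ay^{1-q}.\tag{10}$$
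The first limit gives $tx_{(m)}\to A^{1/q}$, which is (a).

For (b), take $m=d_s\varepsilon^{-\kappa}$, so that $m/t=\varepsilon$. By (10), keeping the entries with $y_v>y$ uses $(Ay^{-q}+o(1))m$ entries and leaves error $(\kappa Ay^{1-q}+o(1))\varepsilon$. If $A>0$, let $y$ approach the solution of $\kappa Ay^{1-q}=1$ from either side. This gives $N(\varepsilon)/m\to A(\kappa A)^\kappa$. If $A=0$, any $y$ gives the limit $0$.

**The bulk.** Let $m=n$. Now $I_n\to\mathbb E[Ye^{-zY}\chi F(Z_\infty)]$. By Proposition 13, the conditional Laplace transform $\varphi(z)=\mathbb E[e^{-zY}\mid T,T',Z_\infty]$ satisfies
$$-\varphi'(z)=c_zAV\,\varphi(z),\qquad\varphi(0+)=1 .$$
Since $\int_0^zc_{z'}\,dz'=\int_0^\infty(1-e^{-zy})\,qy^{-q-1}dy$, the conditional law of $Y$ is that of $(AV)^{1/q}S$.

For finite $n$ we have $Z=\mathbb E[\phi(y_v)\mid G]$. Passing to the limit, and using the independence of $T'$,
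$$Z_\infty=\mathbb E[\phi(Y)\mid T,Z_\infty]=\mathbb E\big[\phi\big((AV)^{1/q}S\big)\mid A\big].$$
This proves (c).

By (c), for $u<1$ the $\lfloor un\rfloor$ smallest entries of $\mathbf x$ sum to $(n/t_*)\big(A^{1/q}\int_0^uQ+o(1)\big)$, and $n/t_*=(d_s/n)^{1/\kappa}$. The integral is continuous in $u$ and strictly increasing once it is positive. It tends to infinity as $u\to1$, because $\mathbb ES=\infty$. This proves (d). ∎

## 6 Discussion and future work

On the random graphs considered here, the degree law and $\alpha$ fix the slope of the localization curve on a log-log plot. The seed only shifts the curve. The same exponent sets the size of a typical entry and the accuracy at which sparse approximation stops being possible.

Several cases lie outside the theorem. We assume that $D$ is non-constant. This excludes regular graphs, where path weights are confined to a geometric progression. It also excludes the sequences in [12] with $d=\lceil\sqrt n\rceil$ and $p>1/2$, in which almost all degrees equal 2. We do not treat directed graphs, exponents $\gamma\le2$, or $\alpha$ tending to 1 with $n$, and we give no rate of convergence.

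The main open question concerns clustering. In [12], a highly clustered network is much more localized than a random graph with similar degrees. It would be interesting to know which kinds of clustering merely change the value of $\kappa$, and which keep it bounded as $\alpha\to1$.

## References

1. M. Aizenman and S. Warzel. Resonant delocalization for random Schrödinger operators on tree graphs. *J. Eur. Math. Soc.* 15, 2013.
2. R. Andersen, F. Chung and K. Lang. Local graph partitioning using PageRank vectors. *FOCS*, 2006.
3. K. Avrachenkov, A. Kadavankandy, L. Ostroumova Prokhorenkova and A. Raigorodskii. PageRank in undirected random graphs. arXiv:1511.04925.
4. B. Bahmani, A. Chowdhury and A. Goel. Fast incremental and personalized PageRank. arXiv:1006.2880.
5. N. Berestycki, E. Lubetzky, Y. Peres and A. Sly. Random walks on the random graph. *Ann. Probab.* 46, 2018.
6. S. Bhamidi, R. van der Hofstad and G. Hooghiemstra. Universality for first passage percolation on sparse random graphs. *Ann. Probab.* 45, 2017.
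7. C. Bordenave and M. Lelarge. Resolvent of large random graphs. arXiv:0801.0155.
8. N. Chen, N. Litvak and M. Olvera-Cravioto. PageRank in scale-free random graphs. arXiv:1408.3610.
9. R. Durrett and T. Liggett. Fixed points of the smoothing transformation. *Z. Wahrsch. Verw. Gebiete* 64, 1983.
10. P. Erdős, W. Feller and H. Pollard. A property of power series with positive coefficients. *Bull. Amer. Math. Soc.* 55, 1949.
11. A. Garavaglia, R. van der Hofstad and N. Litvak. Local weak convergence for PageRank. *Ann. Appl. Probab.* 30, 2020.
12. D. F. Gleich, K. Kloster and H. Nassar. Localization in seeded PageRank. arXiv:1509.00016.
13. F. Henning, R. van der Hofstad and N. Litvak. Power-law hypothesis for PageRank on undirected graphs. arXiv:2407.13730.
14. S. Hua. PageRank on Lubotzky–Phillips–Sarnak graphs. arXiv:2610.00109.
15. H. Kesten. Renewal theory for functionals of a Markov chain with general state space. *Ann. Probab.* 2, 1974.
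16. G. Lawler and V. Limic. *Random Walk: A Modern Introduction.* Cambridge University Press, 2010.
17. P. Lofgren, S. Banerjee, A. Goel and C. Seshadhri. FAST-PPR: scaling personalized PageRank estimation for large graphs. *KDD*, 2014.
18. R. Lyons. A simple path to Biggins' martingale convergence for branching random walk. In *Classical and Modern Branching Processes*, Springer, 1997.
19. B. McKay. Asymptotics for symmetric 0-1 matrices with prescribed row sums. *Ars Combin.* 19A, 1985.
20. H. Nassar, K. Kloster and D. F. Gleich. Strong localization in personalized PageRank vectors. *WAW*, 2015.
21. F. Steutel. Some recent results in infinite divisibility. *Stochastic Process. Appl.* 1, 1973.
22. D. Vial and V. Subramanian. Personalized PageRank dimensionality and algorithmic implications. arXiv:1804.02949.
23. J. Weare and R. Webber. Randomly sparsified Richardson iteration: a dimension-independent sparse linear solver. arXiv:2309.17270.

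## A Appendix

### A.1 The exponent

**Proof of Lemma 2.** Condition 2 and Fatou's lemma give $\int a^{-\theta_0}d\nu<\infty$. So $\mathcal L_\theta$ is a bounded positive operator on $C[0,\alpha]$. Apply the Schauder–Tychonoff theorem to the map $\mu\mapsto\mu\mathcal L_\theta/\mu(\mathcal L_\theta1)$ on probability measures. This gives $\mu$ and $\lambda>0$ with $\mu\mathcal L_\theta=\lambda\mu$.

Put $k_{r'}(r)=(1-rr')^{-\theta}$. Then $\mathcal L_\theta k_{r'}(r)=\int(a-r-r')^{-\theta}\nu(da)$ is symmetric in $r$ and $r'$. Hence $h=\int k_{r'}\,\mu(dr')$ satisfies
$$\mathcal L_\theta h(r)=\mu(\mathcal L_\theta k_r)=\lambda h(r).$$
Since $1\le h\le(1-\alpha^2)^{-1}$, we obtain
$$\int K(a_1,\dots,a_j)^{-\theta}d\nu^{\otimes j}=\mathcal L_\theta^j1(0)\asymp\lambda^j,\tag{11}$$
uniformly in $j$ and $\theta$. So $\lambda(\theta)$ exists, and $\log\lambda$ is a uniform limit of continuous functions. It is strictly decreasing because $K\ge\alpha^{-j}$.

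Since $K\le a_1\cdots a_j$, condition 3 gives $\lambda(\theta_0)>1$. On the tree a path has weight $1/K$, by (2) and (3). By (K), the expected PageRank mass at depth $j+1$ is therefore comparable to $\int K^{-1}d\nu^{\otimes j}$. This mass is at most $\alpha^{j+1}$, so $\lambda(1)\le\alpha$. Thus $q$ exists and is unique.

For $\theta=q$, invariance gives $\int\log(1/r)\,d\mu\le C\int a^{-q}\log a\,d\nu<\infty$. We can therefore rescale $\mu$ to obtain the stated normalization. ∎

**Proof of Proposition 3.** The total mass of $\nu$ is $\mathbb E[D^*-1]$. Hölder's inequality gives $1=\lambda(q)\le\mathbb E[D^*-1]^{1-q}\alpha^q$, which is the first bound.

Suppose $D\ge\delta\ge3$. Comparison with a biased walk on the integers gives $g\le1/(\delta-1)$. Starting from $r_0=0$, induction gives $r_i\le1/(\delta-1)$, so $K\ge(\delta-1)^j$. The walk without stopping reaches depth $j$ in expected time at most $j\delta/(\delta-2)$. By Jensen's inequality, $\lambda(1)\ge\alpha^{\delta/(\delta-2)}$. Hence $1=\lambda(q)\ge(\delta-1)^{1-q}\alpha^{\delta/(\delta-2)}$, which is the second bound. ∎

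### A.2 The amplitude

**Proof of Lemma 4.** Fix the root degree $d$, and let $\mathcal F_R$ be generated by the degrees at depths up to $R$. For a path in (1), the pair $(\omega,r)$ does not depend on the subtree of $v_{R+1}$. Extending the path by one step replaces this pair by $(\omega/(a-r),1/(a-r))$, and the values $a$ of the possible extensions have intensity $\nu$.

Since $\mathcal L_qh=h$, we get $\mathbb E[W_{R+1}\mid\mathcal F_R]=\mathbb E[W_R\mid\mathcal F_R]$. So $\bar W_R=\mathbb E[W_R\mid\mathcal F_R]$ is a non-negative martingale, with mean of order $d^{1-q}$. Let $W$ be its limit.

*Moments.* Write $\mathbb EW_R^{1+\eta}\le C\,\mathbb E\sum_{\text{paths}}\omega^qW_R^\eta$, and regard the summation path as a spine. Any other path leaves the spine at some $v_i$ through a child $u$. Its weight is at most $C\alpha^id_{v_i}^{-1}/K(a_{i+1},\dots,a_R)$, and the last factor depends only on the subtree of $u$. Let $X_u$ be the sum of $K(a_{i+1},\dots,a_R)^{-q}$ over these continuations. By (11), $\mathbb EX_u\le C$. For $\eta\le1$,
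$$W_R^\eta\le C\sum_{i\le R}\alpha^{iq\eta}\,d_{v_i}^{-q\eta}\Big(1+\sum_uX_u\Big)^\eta,$$
where $u$ ranges over the children of $v_i$ off the spine.

Weight the pair (tree, spine) by $\omega^q$. The total mass is at most $Cd^{1-q}$. Condition on the degrees and side subtrees at all spine nodes other than $v_i$. For $i\ge1$, by (K), the degree and side subtrees at $v_i$ then have density at most $Cd_{v_i}^{1-q}$ with respect to their original law. By Jensen's inequality, the $i$th term has conditional mean at most
$$C\alpha^{iq\eta}\,\mathbb E\big[(D^*)^{(1-q)(1+\eta)}\big].$$
This is finite for small $\eta$, because $q>\theta_0$. Likewise the term $i=0$ has mean at most $Cd^{(1-q)\eta}$. Thus $\mathbb E(d^qW_R)^{1+\eta}\le Cd^{1+\eta}$, and for small $\eta$ this is integrable against the law of $D$.

So the martingale converges in $L^{1+\eta}$. For $R'\ge R$ we have $\mathbb E[W_{R'}\mid\mathcal F_R]=\mathbb E[W\mid\mathcal F_R]$. Together with the moment bound, this proves weak convergence.

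*Positivity.* By (K), $\bar W_R$ is comparable to $\sum_u\mathbb E[X_u\mid\mathcal F_R]$, summed over the children of the root, with constants depending on $d$. Call a subtree *null* if its term tends to zero as $R\to\infty$. By (K) again, a subtree is null exactly when the subtrees of all its children are null. The probability of being null is thus a fixed point of the offspring generating function. It is not 1, because $\mathbb EW>0$, so it is the extinction probability. Finite subtrees are null, and the claim follows. ∎

### A.3 The renewal estimate

**Proof of Lemma 5.** The bound $\Sigma_\Psi^j\le Cy\alpha^j$ follows from $\Psi(y)\le y$, (K), (11) and $\lambda(1)\le\alpha$.

Define a Markov kernel $\mathsf P$ on $[0,\alpha]\times\mathbb R$. From $(r,z)$, choose $a$ with law $r_1^qh(r_1)\,\nu(da)/h(r)$, where $r_1=1/(a-r)$, and move to $(r_1,z+\log r_1)$. Fix $r'$ and put
$$f(r,z)=\frac{e^{-qz}}{h(r)}\,\psi\Big(\frac{e^z}{1-rr'}\Big),\qquad u(r,z)=\sum_{j\ge0}\mathsf P^jf(r,z)=\frac{e^{-qz}}{h(r)}\sum_{j\ge0}\Sigma_\psi^j(e^z;r,r').$$
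We have $|f|\le Ce^{-c|z|}$, and each step lowers $z$ by at least $\log(1/\alpha)$. So $|u|\le C\min(1,e^{cz})$, which proves the bound $Cy^q$. By that bound, (K) and niceness, $u$ is uniformly Lipschitz in $r$, $z$ and $r'$. It therefore suffices to find its limit for fixed $r'$.

*Reachable points.* The support of $\nu$ has at least two points. If $D$ takes two values that are at least 2, they give different conditional means of $a$. Otherwise $D\in\{1,d\}$, with $d\ge3$ by condition 3, and $g$ is non-constant, since $g_u=\alpha$ exactly at leaves.

Take $a<b$ in the support. Let $\bar r$ be the fixed point of $r\mapsto1/(a-r)$ in $[0,\alpha]$, and put $b'=(b-a)/(\bar r^{-1}-\bar r)>0$. Starting from $\bar r$, apply the letters $b$, then $j-1$ copies of $a$, then $b$, then a long run of $a$. The numbers $K_i=1/(r_1\cdots r_i)$ satisfy $K_i=a_iK_{i-1}-K_{i-2}$, with $K_0=1$ and $K_{-1}=\bar r$. Solving this recurrence gives
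$$\lim_{i\to\infty}\bar r^{\,i}K_i=(1+b')^2-b'^2\,\bar r^{\,2j}.$$
These limits increase strictly with $j$ and converge.

So for any $\eta>0$ there are two words of equal length, both returning arbitrarily close to $\bar r$, whose displacements in $z$ differ by an amount arbitrarily close to some fixed number in $(0,\eta)$. By (K), the displacement of a word is Lipschitz in its starting point. Concatenating a fixed large number of these words, in varying proportions, gives displacements that are $2\eta$-dense in an interval of length $\log(1/\bar r)$. We may precede this by a long run of $a$ and follow it by any number of copies of $a$. Hence, from any starting point, every $(\bar r,-z)$ with $z$ large enough is within $3\eta$ of a point reachable with letters from the support.

*The limit.* Let $\bar u=\limsup_{z\to\infty}\max_ru(r,z)$. Consider the locally uniform limits of $u(\cdot,z_n+\cdot)$ along sequences $z_n\to\infty$. Each is at most $\bar u$ and is $\mathsf P$-harmonic, since $u=f+\mathsf Pu$. This family is closed under translations and under locally uniform limits.

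Some member attains $\bar u$ at a point. By harmonicity and continuity, it equals $\bar u$ at every point reachable from there. Translating toward $z=-\infty$ gives a member $u_*$ equal to $\bar u$ on $\{\bar r\}\times\mathbb R$. The values of $r$ reachable from $\bar r$ approximate every point of the support of $\mu$, because $\mu=\mu\mathcal L_q^j$ and the maps contract. So $u_*=\bar u$ on $\operatorname{supp}\mu\times\mathbb R$.

The measure $h\mu$ is invariant for the first coordinate of the chain. Integrating $u-\mathsf Pu=f$ against $h\mu\otimes dz$ over $z\le z_n$ gives
$$\int h(r)\,\mu(dr)\int_{z_n+\log r}^{z_n}u(r,z)\,dz=\int h(r)\,\mu(dr)\int_{-\infty}^{z_n}f(r,z)\,dz .$$
Choose $z_n$ to produce $u_*$. By the normalization of $\mu$, the left side tends to $\bar u$. The right side tends to
$$\int\mu(dr)\int_0^\infty\psi\Big(\frac y{1-rr'}\Big)y^{-q-1}dy=h(r')\int_0^\infty\psi(y)\,y^{-q-1}dy .$$
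The same argument for $-\psi$ identifies the lower limit. ∎

### A.4 Tame graphs

**Proof of Lemma 9.** Write
$$\int f\,d\nu_G=\beta_0\sum_\sigma\beta(\sigma)\,f_1(d_v,\rho_G(\sigma)),\qquad f_1(d,\rho)=d^{\theta_1}f\big(d(1-\rho)/\alpha\big),$$
where $\beta_0=\ell^{-1}\sum_v(d_v-1)d_v^{1-\theta_1}$. For the functions $f$ in the definition of $\Delta$, the functions $f_1$ are uniformly bounded and uniformly Lipschitz in $\rho$. By condition 1 and (V), both $\beta_0$ and the law of the degree under $\beta$ converge at a polynomial rate.

Draw two independent corners from $\beta$. From each corner $\sigma$, run $\lfloor n^c\rfloor$ independent walks in $G-\sigma$, each cut off after $\lfloor n^c\rfloor$ steps. In any graph, the fraction of walks that return estimates $\rho_G(\sigma)$ with polynomially small mean error. For small $c$, the exploration coupling replaces this experiment by the same experiment on two independent trees.

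So for any fixed bounded function $f_1$ that is Lipschitz in $\rho$, the first two moments of $\sum_\sigma\beta(\sigma)f_1$ are within $O(n^{-c})$ of the tree value and its square. The mean absolute deviation from the tree value is then $O(n^{-c})$ times the bounded-Lipschitz norm of $f_1$. On a tree, no walk reaches the other end of a deleted edge. The same experiment therefore gives $\mathbb E\sum_\sigma\beta(\sigma)\operatorname{cyc}_G(\sigma)=O(n^{-c})$.

To take the supremum over $f$, discard the degrees above $M$, and interpolate linearly in $\rho$ on a grid of mesh $1/M$. This costs $O(M^{-c})$. What remains is a combination, with bounded coefficients, of $O(M^2)$ fixed functions with Lipschitz constant $O(M)$. Hence $\mathbb E\Delta\le CM^3n^{-c}+CM^{-c}$, and we take $M$ to be a small power of $n$.

Finally, suppose that planting changes only edges within a set $B$ of $O(\log n)$ nodes. For a corner $\sigma$ at $v$, both $\rho_G(\sigma)$ and $\operatorname{cyc}_G(\sigma)$ change by at most $\sum_{u\in B}\operatorname{hit}(v,u)$. By (4), $\Delta$ changes by $O(n^{-c})$. ∎
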